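# ON THE NUMBER OF LOCAL MINIMA IN THE TIKHONOV REGULARIZATION OF THE TOTAL LEAST SQUARES PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck and Ben-Tal reduced the *Tikhonov regularized total least squares* (TRTLS) problem in $n$ unknowns to the minimization of a function $\mathcal G$ of one variable. Under a nondegeneracy condition, they proved that $\mathcal G$ is unimodal when the regularization matrix $L$ is the identity. We extend this theorem to every $L$. If the largest multiplicity of an eigenvalue of $L^TL$ is $n-r$, then $\mathcal G$ has at most $1+5rn$ strict local minimizers. The order is sharp for each individual $L$: suitable data produce at least $1+rn/48$ of them. In particular, $\mathcal G$ is strictly unimodal for all data if and only if $r=0$. We also show that, given this eigenvalue and a bound on the norm of an optimal solution, an $\epsilon$-optimal solution can be found by solving one trust region subproblem after $O((r+1)n^3\log^2(1/\epsilon))$ operations of exact real arithmetic on the normal equations. The magnitude of the data enters only through the logarithm.

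**Key words.** total least squares, Tikhonov regularization, unimodality, local minimizers, nonconvex optimization, trust region subproblem

**AMS subject classifications.** 65F20, 90C26, 90C32

## 1. Introduction.

When a linear model $Ax\approx b$ is fitted to measurements, errors are often present in $A\in\mathbb R^{m\times n}$ as well as in $b\in\mathbb R^m$. The total least squares method corrects both, and for ill-conditioned models it is stabilized by a quadratic penalty. After the corrections are eliminated, one obtains the TRTLS problem [3]

$$f^*=\inf_{x\in\mathbb R^n}\left\{\mathcal H(x)\equiv\frac{\|Ax-b\|^2}{\|x\|^2+1}+\rho\|Lx\|^2\right\},\tag{1}$$

where $\rho>0$ and $L\in\mathbb R^{k\times n}$ has rank $k\ge1$. Vector norms are Euclidean and matrix norms are Frobenius throughout. Beck and Ben-Tal [3] treat this nonconvex problem by minimizing the continuous function

$$\mathcal G(\alpha)=\min_{\|x\|^2=\alpha-1}\mathcal H(x),\qquad \alpha\ge1,\tag{2}$$

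each value of which is given by a trust region subproblem (TRS). The global convergence of their bisection method rests on [3, Theorem 5.1]: if $L=I$ and $A^Tb$ is not orthogonal to the lowest eigenspace of $A^TA$, then $\mathcal G$ is *strictly unimodal*, that is, strictly decreasing up to its minimizer and strictly increasing after it. For other $L$ they report one exception, with $n=4$, and none with $n>10$.

The hidden convexity of the case $L=I$ was developed further in [16]. For general $L$, the closest work is that of Xia, Wang, and Yang [15]. They give an explicit example with a local nonglobal minimizer, and a branch-and-bound method that finds an $\epsilon$-optimal solution after $O(1/\epsilon)$ TRSs. Under an assumption that makes $\mathcal G$ differentiable, it needs $O(1/\sqrt\epsilon)$ TRSs and $O(n^3/\sqrt\epsilon)$ operations. Semidefinite relaxations are studied in [5], attainment for singular $L^TL$ in [12], and local minimizers of the related constrained problem in [14]. To our knowledge, it has not been determined how far from unimodal $\mathcal G$ can be.

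In this paper we answer this question for every $L$, up to an absolute constant factor. Put $N=\rho L^TL$, let $c$ be an eigenvalue of $N$ of largest multiplicity, and let

$$D=N-cI,\qquad r=\operatorname{rank}D\le n-1.$$

The main result, stated in section 2, is that the largest possible number of strict local minimizers of $\mathcal G$ lies between $1+rn/48$ and $1+5rn$. The case $r=0$ contains the unimodality theorem of [3]. The upper bound is proved in section 3 by counting critical points. The lower bound is the harder part and occupies section 4, where we build an instance with a whole curve of minimizers and then break the curve up by a perturbation. Finally, in section 5 we give a global algorithm whose cost in exact arithmetic is governed by the same parameter $r$. It replaces the factor $1/\sqrt\epsilon$ of [15] by $(r+1)\log^2(1/\epsilon)$ and needs no differentiability assumption.

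## 2. The number of local minimizers of $\mathcal G$.

Several minimizers can occur even when $n=2$ and $r=1$.

*Example.* Let

$$A^T=\begin{pmatrix}1&0&2&2&0&0\\0&1&3&0&4&0\end{pmatrix},\quad b=(-6,-8,0,0,0,5)^T,\quad L=(1\ \ 0),\quad\rho=1.$$

Expanding shows that

$$\mathcal H(x)=25+\frac{(x_1^2-x_2-8)^2+(x_1x_2+x_1+6)^2}{1+x_1^2+x_2^2}.$$

The numerator vanishes exactly at $(-3,1)$, $(2,-4)$, and $(1,-7)$. Hence $\mathcal G$ has the three global minimizers $11$, $21$, and $51$. □

Let $\nu(L)$ be the supremum, over all $m$, $A$, and $b$, of the number of strict local minimizers of $\mathcal G$ on $[1,\infty)$. Rescaling $A$ and $b$ shows that $\nu(L)$ does not depend on $\rho$.

**THEOREM 2.1.** *Let $L\in\mathbb R^{k\times n}$ have rank $k\geq1$, and let $\rho>0$.*

(i) *If $r=0$, then $\mathcal G$ is strictly unimodal for all $A$ and $b$.*

(ii) *If $r\ge1$, then*

$$1+\max\left\{\frac n2,\frac{rn}{48}\right\}\le\nu(L)\le\min\left\{1+(2r+3)n-r,\ (n+1)^2\right\}\le1+5rn.\tag{3}$$

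*The lower bound is already reached by data with $m=n+1$.*

*Remarks.*

1. Unimodality for all data holds exactly when $L^TL$ is a multiple of $I$. It is not enough that $L$ be nonsingular or close to $I$.
2. The proof gives better constants in two regimes. If $r\to\infty$ and $r/n\to0$, then $(\frac14-o(1))rn\le\nu(L)\le(2+o(1))rn$; see (12). If $L^TL$ has simple eigenvalues, as it does for the first difference matrix, then $n(n-2)/8\le\nu(L)\le(n+1)^2$. For $n\ge3$ this follows from Theorem 4.3 with $p=\lfloor(n-1)/2\rfloor$ and $q=0$.
3. The lower bound concerns the worst case. It does not conflict with the experiments on random data in [3].

We use the classical optimality conditions for the TRS in the following form.

**THEOREM 2.2** (see [10] and [3, Theorem 4.1]). *Let $\varphi$ be a polynomial of degree at most two, and let $s>0$. If $x^*$ minimizes $\varphi$ subject to $\|x\|^2=s$, then for some $\mu\in\mathbb R$ it minimizes $\varphi(x)+\mu\|x\|^2$ over $\mathbb R^n$.*

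From now on, a *quadratic* is a real polynomial of degree at most two.

## 3. The upper bound.

**3.1. The case $r=0$.** Here $N=cI$ with $c>0$. The following argument is a form of the hidden convexity known for this case [16].

*Proof of Theorem* 2.1(i). Let $u(\alpha)=\min\{\|Ax-b\|^2:\|x\|^2=\alpha-1\}$. By Theorem 2.2, for each $\alpha_0>1$ there is a $\mu$ with $u(\alpha)\ge u(\alpha_0)-\mu(\alpha-\alpha_0)$ for all $\alpha\ge1$. Thus $u$ is convex, and

$$\alpha(\mathcal G(\alpha)-t)=u(\alpha)+c\alpha(\alpha-1)-t\alpha$$

is strictly convex for every $t$. Taking $t=\max\{\mathcal G(\alpha_1),\mathcal G(\alpha_2)\}$ gives $\mathcal G(\alpha)<t$ whenever $\alpha_1<\alpha<\alpha_2$. Since $\mathcal G$ is continuous and tends to infinity, it has a minimizer. The strict inequality shows that the minimizer is unique and that $\mathcal G$ is strictly monotone on each side of it. □

**3.2. Counting critical points.** For a quadratic $\varphi$, write

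$$\mathcal H_\varphi(x)=\frac{\varphi(x)}{1+\|x\|^2}+x^TNx.$$

**LEMMA 3.1.** (i) *$\mathcal H_\varphi$ has at most $\min\{4rn+6n-2r+1,\ 2(n+1)^2\}$ nondegenerate critical points.*

(ii) *For almost every affine function $a$, all critical points of $\mathcal H_{\varphi+a}$ are nondegenerate.*

*Proof.* (i) Choose orthonormal coordinates in which $D$ is diagonal. Consider the system in $(x,\alpha,\mu)$

$$\tfrac12\nabla\varphi(x)+\alpha Dx+\mu x=0,\qquad\alpha=1+x^Tx,\qquad\alpha(c\alpha-\mu)=\varphi(x).\tag{4}$$

Near a real $x$, the last two equations define $\alpha$ and $\mu$ as analytic functions of $x\in\mathbb C^n$. The first equation then reads $\frac\alpha2\nabla\mathcal H_\varphi(x)=0$. Every nondegenerate critical point therefore gives an isolated complex solution of (4).

We apply the multihomogeneous Bézout theorem [11]. It concerns a square system whose unknowns are split into groups of sizes $n_j$, with equation $i$ of degree at most $d_{ij}$ in group $j$. The number of isolated solutions is at most the coefficient of $\prod_jX_j^{n_j}$ in $\prod_i\sum_jd_{ij}X_j$.

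For the groups $x$, $\alpha$, $\mu$, this is the coefficient of $X^nYZ$ in

$$(X+Y+Z)^r(X+Z)^{n-r}(2X+Y)(2X+2Y+Z),$$

which equals $4[(r+\frac32)(n+\frac12)-r-\frac12]=4rn+6n-2r+1$. For the groups $x$ and $(\alpha,\mu)$, it is the coefficient of $X^nY^2$ in $(X+Y)^n(2X+Y)(2X+2Y)$, which equals $2(n+1)^2$.

(ii) Adding the affine function $v^T(x-x_0)$ to $\varphi$ changes $\nabla\mathcal H_\varphi(x_0)$ by $v/(1+\|x_0\|^2)$. Hence $(x,a)\mapsto\nabla\mathcal H_{\varphi+a}(x)$ is a submersion. By the parametric form of Sard's theorem, $0$ is a regular value of $\nabla\mathcal H_{\varphi+a}$ for almost every $a$. □

*Proof of the upper bound in* (3). Let $\alpha_1,\dots,\alpha_d$ be strict local minimizers of $\mathcal G$. Surround each sphere $\|x\|^2=\alpha_i-1$ by a thin closed shell, or by a small ball if $\alpha_i=1$. These sets can be taken disjoint and such that, on each of them, the minimum of $\mathcal H$ is smaller than its minimum on the boundary.

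Replace $N$ by $N+\varepsilon I$, which leaves $r$ unchanged, and add a small affine function to the numerator as in Lemma 3.1(ii). For small perturbations, the new function has a local minimizer inside each of the $d$ sets. It is coercive, and its critical points are nondegenerate and finite in number.

By Morse theory [9], $\mathbb R^n$ has the homotopy type of a complex with one $j$-cell for each critical point of index $j$. This complex is connected, so there are at least $d-1$ critical points of index one. Thus $2d-1$ is at most the number in Lemma 3.1(i), which gives the bound. □

## 4. The lower bound.

**4.1. Reduction to quartic polynomials.** Parametrize an affine subspace of $\mathbb R^n$ by $x(y)=x_0+Uy$, where $U^TU=I$ and $U^Tx_0=0$. We call a polynomial $F(y)$ *admissible* if, for some such parametrization,

$$F(y)-\|y\|^2\,x(y)^TNx(y)$$

is a quadratic. Put $\widehat F(s)=\min_{\|y\|^2=s}F(y)$. We say that $F$ *has $d$ wells* if there are $0\le s_0<s_1<\dots<s_{2d}$ with $(-1)^j\widehat F(s_j)>0$ for all $j$.

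**LEMMA 4.1.** *If an admissible polynomial has $d$ wells, then there are $A$ and $b$, with $m=n+1$, for which $\mathcal G$ has at least $d$ strict local minimizers.*

*Proof.* Let $S$ be the affine subspace. Since $\|x(y)\|^2=\|x_0\|^2+\|y\|^2$, the function $Q(y)=F(y)-\|x(y)\|^2x(y)^TNx(y)$ is a quadratic. The polynomial

$$F_C(x)=\|x\|^2x^TNx+Q(U^Tx)+C\operatorname{dist}(x,S)^2$$

agrees with $F$ on $S$. By compactness, its minimum on the sphere $\|x\|^2=\|x_0\|^2+s_j$ tends to $\widehat F(s_j)$ as $C\to\infty$. So $F_C$ has $d$ wells for large $C$.

We have $F_C=(1+\|x\|^2)\mathcal H_\varphi$ for a quadratic $\varphi$. By Lemma 3.1, after adding a small affine function to $\varphi$ we may assume that $\mathcal H_\varphi$ has finitely many critical points. The wells persist. For large $t$, the matrix of order $n+1$ that represents $\varphi(x)+t(1+\|x\|^2)$ is positive definite. Its Cholesky factor supplies $A$ and $b$ with $\mathcal H=\mathcal H_\varphi+t$.

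Now $\mathcal G-t$ alternates in sign at $2d+1$ points, starting with a positive value, so $\mathcal G$ has at least $d$ local minimizers. Each local minimizer of $\mathcal G$ comes from a local minimizer of $\mathcal H$. Hence there are finitely many, and so all of them are strict. □

**4.2. A bound that is linear in $n$.** We need the real form of Horn's theorem [7, 8]. Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ and $z_1\ge\dots\ge z_n\ge0$ satisfy $z_1\cdots z_j\le\sigma_1\cdots\sigma_j$ for all $j$, with equality for $j=n$. Then some real matrix has singular values $\sigma_i$ and eigenvalues $z_i$.

**LEMMA 4.2.** *If $r\ge1$, then some admissible polynomial has at least $1+n/2$ wells.*

*Proof.* If $F\ge0$ and its zeros have exactly $d$ different norms, all positive, then $F$ minus a small positive constant has $d$ wells. We construct such an admissible $F$ with $d=k$ and, when $k<n$, another with $d=n-k+2$. This suffices because $n\ge2$.

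*First construction.* Let $\sigma_i$ be the singular values of $N^{1/2}$. Horn's conditions can be met with $z_1>\dots>z_k>0$ and $z_i=0$ for $i>k$. If $k<n$, take $z_1\le\sigma_k$. If $k=n$, the $\sigma_i$ are not all equal, so their geometric mean $\bar\sigma$ satisfies $\bar\sigma^j<\sigma_1\cdots\sigma_j$ for $1\le j<n$. In this case take distinct $z_i$ near $\bar\sigma$ with product $\bar\sigma^n$.

After an orthogonal similarity we obtain a real matrix $Z$ with $Z^TZ=N$ and eigenvalues $z_i$. The polynomial

$$F(x)=1-2x^TZx+\|x\|^2\|Zx\|^2$$

is admissible, and $\|x\|^2F(x)=\big\|x-\|x\|^2Zx\big\|^2$. So $F\ge0$, and the squared norms of its zeros are $1/z_1,\dots,1/z_k$.

*Second construction.* Let $l=n-k+1\ge2$. On the span of the null space of $N$ and one further eigenvector, $x^TNx=\lambda y_1^2$ with $\lambda>0$ and $y\in\mathbb R^l$. Let $T$ be a skew-symmetric tridiagonal matrix of order $l$ with nonzero superdiagonal entries. Since $y^TTy=0$, the polynomial

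$$F(y)=\lambda\|(y_1I-T)y-g\|^2$$

is admissible for every $g\in\mathbb R^l$. If $F(y)=0$, then $y_1$ is a root of

$$\omega\det(\omega I-T)-[\operatorname{adj}(\omega I-T)g]_1.\tag{5}$$

Conversely, each nonzero real root $\omega$ gives exactly one zero, namely $(\omega I-T)^{-1}g$.

The entries in the first row of the adjugate have degrees $l-1,\dots,0$. Hence $g$ can be chosen to make (5) any monic real polynomial of degree $l+1$ whose roots sum to zero. Choose the roots $1,\dots,l,-l(l+1)/2$, which have distinct absolute values.

Let $y$ and $y'$ be the zeros belonging to roots $\omega\ne\omega'$. Computing $(y+y')^Tg$ in two ways gives

$$\omega\|y\|^2+\omega'\|y'\|^2=(\omega+\omega')y^Ty'.$$

If $\|y\|=\|y'\|$, this forces $y=y'$, which is impossible. The $l+1$ zeros therefore have distinct positive norms. □

**4.3. An instance with a curve of minimizers.** The order $rn$ comes from the next theorem, whose proof occupies this subsection and the next.

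**THEOREM 4.3.** *Let $p\ge1$ and $q\ge0$. Suppose that some matrix $V$ with orthonormal columns satisfies*

$$V^TNV=\operatorname{diag}(\mu_0,\dots,\mu_{2p},\underbrace{c,\dots,c}_{2q}),\qquad\mu_0<\dots<\mu_{2p},$$

*where no $\mu_i$ equals $c$ if $q\ge1$. Then some admissible polynomial has $p(p+1)/2+pq$ wells.*

Put $e_i=\sqrt{\mu_{2i-1}}>0$ and $E=\operatorname{diag}(e_1,\dots,e_p)$. By strict interlacing, all residues in the following expansion are negative, so we can write

$$\frac{\prod_{j=0}^p(\lambda-\mu_{2j})}{\prod_{i=1}^p(\lambda-e_i^2)}=\lambda-c_0-\sum_{i=1}^p\frac{e_i^2g_i^2}{\lambda-e_i^2}$$

with $c_0\in\mathbb R$ and $g_i>0$. This says that the matrix

$$\begin{pmatrix}E^2&-Eg\\-g^TE&c_0\end{pmatrix}$$

has the eigenvalues $\mu_0,\mu_2,\dots,\mu_{2p}$. In a suitable orthonormal basis, $V^TNV$ is therefore the direct sum of this matrix, $E^2$, and $cI_{2q}$.

Fix the coordinate corresponding to $c_0$ at the value $1$. Denote the other coordinates of the three blocks by $\operatorname{Re}w$, $\operatorname{Im}w$, and $(\operatorname{Re}z,\operatorname{Im}z)$, where $w\in\mathbb C^p$ and $z\in\mathbb C^q$. On this affine subspace, $x^TNx$ equals $\|Ew-g\|^2+c\|z\|^2$ up to a constant. Consequently, every polynomial of the form

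$$(\|w\|^2+\|z\|^2)(\|Ew-g\|^2+c\|z\|^2)+\text{a quadratic}\tag{6}$$

is admissible.

For $\beta>0$, to be chosen below, define

$$K(w)=\Big(\|w\|^2\|Ew-g\|^2-|w^*(Ew-g)|^2\Big)+\big(\operatorname{Re}w^*(Ew-g)-\beta\big)^2.$$

The function $\operatorname{Im}w^*(Ew-g)=g^T\operatorname{Im}w$ is linear. Hence $K$ differs from $\|w\|^2\|Ew-g\|^2$ by a quadratic. By the Cauchy–Schwarz inequality, $K\ge0$. Moreover, $K(w)=0$ if and only if $Ew-g=\zeta w$ for some $\zeta\in\mathbb C$ with $\|w\|^2\operatorname{Re}\zeta=\beta$.

Write $\zeta=\sigma+\mathrm i\tau$ and $\eta=|\zeta|^2$. The zeros of $K$ are then the points $w(\zeta)$ with $\zeta\in\mathcal C$, where

$$w_i(\zeta)=\frac{g_i}{e_i-\zeta},\qquad\mathcal C=\{\zeta:\sigma\|w(\zeta)\|^2=\beta\}.$$

We record two facts.

(a) There is an open interval $J\subset(0,e_1)$ such that, for $\sigma\in J$, the polynomial $K$ has exactly two zeros on the sphere $\|w\|^2=\beta/\sigma$. They are $w(\sigma\pm\mathrm i\tau(\sigma))$, with $\tau(\sigma)>0$. Indeed, $\sigma\|w(\sigma)\|^2>\beta$ for $\sigma$ near $e_1$, and $\|w(\sigma+\mathrm i\tau)\|$ decreases strictly to zero as $|\tau|$ grows.

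(b) $K$ has no zeros of large norm. Indeed, such a zero would have $\sigma<e_1/2$, which implies $\|w(\zeta)\|\le2\|g\|/e_1$.

Let $\ell_i=|e_i-\zeta|^2=\eta-2e_i\sigma+e_i^2$. On $\mathcal C$ we have

$$\Phi(\sigma,\eta)\equiv\beta\prod_i\ell_i-\sigma\sum_ig_i^2\prod_{j\ne i}\ell_j=0,$$

and $\Phi$ has degree $p$.

**LEMMA 4.4.** *The polynomial $\Phi$ is irreducible over $\mathbb C$ for all but finitely many $\beta>0$.*

*Proof.* Homogenize, and work in the complex projective plane. Off the lines $\ell_i=0$, the curve $\Phi=0$ is the level set $\sigma\sum_ig_i^2/\ell_i=\beta$. A regular function on a smooth complex variety has finitely many critical values. For every other $\beta$, the gradient of $\Phi$ is nonzero on this part of the curve.

The $e_i$ are positive and distinct, so no three of the lines $\sigma=0,\ell_1=0,\dots,\ell_p=0$ are concurrent. The restriction of $\Phi$ to $\ell_i=0$, which is $-g_i^2\sigma\prod_{j\ne i}\ell_j$, therefore has only simple zeros. Thus the gradient is nonzero on the whole projective curve. Two nonconstant factors of $\Phi$ would have a common zero, where the gradient would vanish. □

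We fix such a $\beta$.

**4.4. Perturbing the curve.** Put $\pi(\zeta)=\prod_i(e_i-\zeta)$. Let $\mathcal P$ be the space of real valued functions $P(\zeta,\bar\zeta)/|\pi(\zeta)|^2$, where $P$ is a polynomial of degree at most $p$ in each variable.

By partial fractions, a polynomial in $\zeta$ of degree at most $p$, divided by $\pi$, is a complex affine function of $w(\zeta)$. It follows that every member of $\mathcal P$ has the form $Q(w(\zeta))$ for a quadratic $Q$. Define also

$$\Lambda(w)=\|Ew-g\|^2+c\|w\|^2,\qquad\gamma_\kappa=\beta(\eta+c)+\kappa\sigma.$$

Since $\Lambda(w(\zeta))=(\eta+c)\|w(\zeta)\|^2$, we have

$$\Lambda(w(\zeta))+\kappa=\gamma_\kappa/\sigma\qquad(\zeta\in\mathcal C).\tag{7}$$

Eliminating a variable $z_j$ will produce a term $-|a(w)|^2/(\Lambda(w)+\kappa)$. The next lemma shows that on $\mathcal C$, and modulo quadratics, such terms cover a whole linear space despite their sign.

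**LEMMA 4.5.** *Let $\kappa>2\beta\sqrt c$ and $f\in\mathcal P$. Then there are a complex affine function $a$ and a quadratic $Q$ such that*

$$Q(w)-\frac{|a(w)|^2}{\Lambda(w)+\kappa}=\frac{\sigma f(\zeta)}{\gamma_\kappa}\qquad\text{for }w=w(\zeta),\ \zeta\in\mathcal C.$$

*Proof.* The equation $\gamma_\kappa=0$ defines a circle of positive radius in the half-plane $\sigma\le0$. The function $\chi=\beta-\sigma\|w(\zeta)\|^2$ belongs to $\mathcal P$, vanishes on $\mathcal C$, and is at least $\beta$ on the circle. Choose $C$ so large that $C\chi-f>0$ on the circle.

On the circle, $|\pi|^2(C\chi-f)$ is a positive trigonometric polynomial of degree at most $p$. By the Fejér–Riesz theorem it equals $|\tilde a(\zeta)|^2$ there, for a polynomial $\tilde a$ of degree at most $p$. As a polynomial in $(\zeta,\bar\zeta)$, $\gamma_\kappa$ is irreducible and has degree one in each variable. It divides every polynomial that vanishes on the circle. Hence

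$$|\pi|^2(C\chi-f)-|\tilde a|^2=\gamma_\kappa P$$

identically, where $P$ is real valued and has degree at most $p-1$ in each variable.

In particular, $-\sigma P/|\pi|^2\in\mathcal P$. Choose $Q$ and $a$ with $Q(w(\zeta))=-\sigma P/|\pi|^2$ and $a(w(\zeta))=\tilde a/\pi$. Restrict the identity to $\mathcal C$, multiply it by $\sigma/(\gamma_\kappa|\pi|^2)$, and use (7). □

Fix distinct numbers $\kappa_1,\dots,\kappa_q>2\beta\sqrt c$ and write $\gamma_j=\gamma_{\kappa_j}$. Consider the functions

$$h(\sigma,\eta)=P_0(\sigma,\eta)+\sum_{j=1}^q\frac{\sigma P_j(\sigma)}{\gamma_j},\tag{8}$$

where $P_0,\dots,P_q$ are real polynomials of total degree less than $p$. These polynomials have $d=p(p+1)/2+pq$ coefficients in all.

**LEMMA 4.6.** *If $h$ vanishes at infinitely many points of $\mathcal C$, then $P_0=\dots=P_q=0$.*

*Proof.* By Lemma 4.4, $\Phi$ divides the polynomial $h\prod_j\gamma_j$. Restrict both polynomials to the line $\gamma_j=0$ of the $(\sigma,\eta)$-plane, parametrized by $\sigma$. On this line $\gamma_i=(\kappa_i-\kappa_j)\sigma$, so $h\prod_i\gamma_i$ becomes a nonzero constant times $\sigma^qP_j(\sigma)$.

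On the same line, $\ell_i=e_i^2-c-t_i\sigma$, where $t_i=2e_i+\kappa_j/\beta>0$. The restriction of $\Phi$ therefore has constant term $\beta\prod_i(e_i^2-c)\ne0$, and its coefficient of $\sigma^p$ is

$$(-1)^p\Big(\beta+\sum_ig_i^2/t_i\Big)\prod_it_i\ne0.$$

So a polynomial of degree $p$ divides $P_j$, and $P_j=0$ for $j\ge1$. Then $\Phi$ divides $P_0$, which forces $P_0=0$. □

*Proof of Theorem* 4.3. Regard $h$ as a function of $\sigma\in J$ by setting $\eta=\sigma^2+\tau(\sigma)^2$. Fix $d-1$ distinct points of $J$, and choose the $d$ coefficients in (8), not all zero, so that $h$ vanishes at these points. They divide $J$ into $d$ open intervals. By Lemma 4.6, each interval contains a point where $h\ne0$. Hence, for small $\theta>0$, the function

$$\theta-\tau(\sigma)|h|/|\pi|^2\tag{9}$$

has the signs $-,+,-,\dots,+,-$ at $2d-1$ successive points of $J$.

The functions $\tau P_j/|\pi|^2$, $0\le j\le q$, belong to $\mathcal P$. Apply Lemma 4.5 to those with $j\ge1$ and add the results. We obtain complex affine functions $a_j$ and a quadratic $Q$ such that

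$$R(w)\equiv Q(w)-\sum_{j=1}^q\frac{|a_j(w)|^2}{\Lambda(w)+\kappa_j}\quad\text{satisfies}\quad R(w(\zeta))=\theta+\frac{\tau h}{|\pi|^2}\quad(\zeta\in\mathcal C).\tag{10}$$

Now let

$$F_\delta(w,z)=K(w)+c\|z\|^4+\sum_{j=1}^q\Big((\Lambda(w)+\kappa_j)|z_j|^2-2\delta\operatorname{Re}\big(\bar z_ja_j(w)\big)\Big)+\delta^2Q(w).$$

This polynomial has the form (6), so it is admissible. We claim that, for $\sigma\in J$ and $s=\beta/\sigma$,

$$\lim_{\delta\to0}\delta^{-2}\widehat F_\delta(s)=\min\{R(w^+),R(w^-)\},\qquad w^\pm=w(\sigma\pm\mathrm i\tau(\sigma)).\tag{11}$$

Completing the squares gives $F_\delta(w,z)\ge\delta^2R(w)$. As $\delta\to0$, minimizers of $F_\delta$ on the sphere accumulate only at minimizers of $F_0$, which by (a) are $(w^\pm,0)$. So the lower limit is at least the right-hand side of (11).

For the reverse inequality, take

$$z_j=\frac{\delta\,a_j(w^\pm)}{\Lambda(w^\pm)+\kappa_j},\qquad w=(1-\|z\|^2/s)^{1/2}\,w^\pm.$$

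This point lies on the sphere, and $w-w^\pm=O(\delta^2)$. Both $K$ and its gradient vanish at $w^\pm$, so $K(w)=O(\delta^4)$. Thus $F_\delta(w,z)=\delta^2R(w^\pm)+O(\delta^4)$, which proves (11).

Since $h$ and $|\pi|$ are even in $\tau$, (10) shows that the limit in (11) equals (9). For small $\delta>0$, the function $\widehat F_\delta$ therefore has the signs $-,+,\dots,+,-$ at $2d-1$ successive positive values of $s$. Finally, $\widehat F_0$ is positive at $s=0$ and, by (b), at some fixed larger $s$. Both signs persist for small $\delta$. So $F_\delta$ has $d$ wells. □

**4.5. Proof of the lower bound in (3).** By Lemma 4.1 it suffices to count wells. Lemma 4.2 gives $1+n/2$, which is at least $1+rn/48$ when $r\le24$. Assume that $r\ge25$.

An orthonormal eigenbasis of $N$ contains $l=\min\{r,\lfloor n/2\rfloor\}$ disjoint pairs, each with two different eigenvalues. If $r\le n/2$, pair each eigenvector not belonging to $c$ with one belonging to $c$. This leaves $n-2r$ eigenvectors for $c$. If $r>n/2$, all multiplicities are less than $n/2$. In that case sort the eigenvalues and pair the indices $i$ and $i+\lceil n/2\rceil$.

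In the plane of each pair, choose a unit vector $v$ so that the $l$ numbers $v^TNv$ are distinct and different from $c$. The planes are invariant under $N$ and mutually orthogonal. Hence Theorem 4.3 applies with $p=\lfloor(l-1)/2\rfloor$.

If $r\le n/2$, take $q=\lfloor(n-2r)/2\rfloor$. Since $r\ge25$ and $n\ge50$, the number of wells is

$$\frac{p(p+1+2q)}2\ge\frac{(r-2)(2n-3r-2)}8\ge\frac{(r-2)(n-4)}{16}\ge\frac{rn}{20}\ge1+\frac{rn}{48}.\tag{12}$$

If $r>n/2$, take $q=0$. Then $p\ge(n-5)/4$ and $n\ge r+1\ge26$, so

$$\frac{p(p+1)}2\ge\frac{(n-1)(n-5)}{32}=\frac{n(n-1)}{48}+\frac{(n-1)(n-15)}{96}\ge\frac{rn}{48}+1.$$

This completes the proof of Theorem 2.1. □

## 5. A global algorithm for general $L$.

By Theorem 2.1, unimodality cannot be relied on for any $L$ with $r\ge1$. We therefore bisect on the value of $\mathcal G$ and locate level crossings algebraically, in the spirit of the level set method of Byers [4]. Problems that involve a fixed number of quadratic functions are known to be polynomially solvable in principle [1, 6], and bivariate determinants are used in [13] for problems with two quadratic constraints. The contribution here is an explicit low bound for (1) that also covers degenerate data.

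We assume that $c$ is known, together with a number $\bar s\ge1$ such that (1) has an optimal solution with $\|x\|^2\le\bar s$. Explicit values of $\bar s$ are given in [3, section 4.3] and [15, Theorem 7] when $k=n$ or the attainment condition [3, (13)] holds.

**5.1. Locating a level crossing.** Fix $t<\|b\|^2=\mathcal G(1)$. Define $W(s)=A^TA+(1+s)D$ and

$$M(s,\mu)=\begin{pmatrix}W(s)+\mu I&-A^Tb\\-b^TA&\|b\|^2+(1+s)(cs-t)-\mu s\end{pmatrix},\qquad P(s,\mu)=\det M(s,\mu).$$

When $\|x\|^2=s$, the quadratic form of $M(s,\mu)$ at $(x,1)$ equals $(1+s)(\mathcal H(x)-t)$. Its minimum on this sphere is $v(s)=(1+s)(\mathcal G(1+s)-t)$.

For $s>0$, let $x(s)$ be a minimizer and $\mu(s)$ its multiplier from Theorem 2.2. Then $(W(s)+\mu(s)I)x(s)=A^Tb$ and $M(s,\mu(s))\succeq\operatorname{diag}(0,v(s))$. Hence, for every $\mu$,

$$M(s,\mu)\succeq\operatorname{diag}\big((\mu-\mu(s))I,\ v(s)-s(\mu-\mu(s))\big).\tag{13}$$

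The polynomial $P$ has degree $n+1$ in $\mu$, with leading coefficient $-s$. Diagonalizing $D$ shows that its degree in $s$ is at most $r+2$.

Let $\Delta_0(s),\dots,\Delta_n(s)$ be the principal subresultant coefficients of $P$ and $\partial P/\partial\mu$ with respect to $\mu$. Each $\Delta_j$ is a minor of order $2n+1-2j$ of the Sylvester matrix. For $s\ne0$, the degree of the greatest common divisor of the two polynomials is the least $j$ with $\Delta_j(s)\ne0$ [2, Chapter 4]. Let $\Delta$ be the first $\Delta_j$ that is not identically zero. Then

$$\deg\Delta\le\bar d\equiv(2n+1)(r+2).$$

**LEMMA 5.1.** *If $f^*\le t<\|b\|^2$, then $\Delta$ has a root $s^*\in(0,\bar s]$ with $\mathcal G(1+s^*)=t$.*

*Proof.* Let $s^*\in(0,\bar s]$ be the first zero of $v$. For $0<s<s^*$, (13) shows that $M(s,\mu)\succ0$ when $\mu$ is slightly larger than $\mu(s)$. So $\{\mu:M(s,\mu)\succeq0\}$ is an interval with nonempty interior. The diagonal entries of $M$ show that it is bounded, uniformly for $s$ near $s^*$. Its endpoints are two distinct roots of $P(s,\cdot)$.

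Let $\mu$ be a limit point of either endpoint as $s\uparrow s^*$. Then $M(s^*,\mu)\succeq0$, and its quadratic form vanishes at $(x(s^*),1)$. Therefore $(W(s^*)+\mu I)x(s^*)=A^Tb$. Since $x(s^*)\ne0$, we get $\mu=\mu(s^*)$. Thus the two endpoints merge.

The complex roots of $P(s,\cdot)$ vary continuously near $s^*$. It follows that $P(s^*,\cdot)$ has fewer distinct roots than $P(s,\cdot)$ for $s$ slightly less than $s^*$. The degree of the greatest common divisor at $s^*$ is therefore larger than its smallest value, and so $\Delta(s^*)=0$. □

**5.2. The algorithm and its cost.** The first term of $\mathcal H$ is a Rayleigh quotient evaluated at $(x,-1)$, a vector of norm at least one. Hence, on the ball $\|x\|^2\le\bar s$,

$$\|\nabla\mathcal H(x)\|\le\Gamma\equiv2\|A\|^2+2\|b\|^2+2\rho\|L\|^2\bar s.$$

Moving a minimizer radially gives

$$|\mathcal G(1+s)-\mathcal G(1+s')|\le\Gamma\sqrt{|s-s'|}\qquad(0\le s,s'\le\bar s).\tag{14}$$

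**ALGORITHM TRTLS-LEVEL.**

**Input:** $A$, $b$, $L$, $\rho$, $c$, $\bar s$, and a tolerance $\epsilon>0$.

**Output:** a vector $\hat x$ with $\mathcal H(\hat x)\le f^*+\epsilon$.

1. Set $t_{\min}\leftarrow0$, $t_{\max}\leftarrow\|b\|^2$, and $\hat s\leftarrow0$.
2. While $t_{\max}-t_{\min}>\epsilon$, do the following.

   (a) Set $t\leftarrow(t_{\min}+t_{\max})/2$ and compute $\Delta$.

   (b) Bisect $(0,\bar s]$ repeatedly, keeping only the half-open intervals that contain a root of $\Delta$, until their length is at most $(\epsilon/(8\Gamma))^2$. Let $s_i$ be their right endpoints.

   (c) Compute numbers $G_i$ with $G_i\le\mathcal G(1+s_i)\le G_i+\epsilon/8$.

   (d) If some $G_i\le t+\epsilon/8$, set $\hat s\leftarrow s_i$ and $t_{\max}\leftarrow t+\epsilon/4$. Otherwise set $t_{\min}\leftarrow t$.
3. Return a minimizer $\hat x$ of (2) for $\alpha=1+\hat s$.

**THEOREM 5.2.** *Suppose that* (1) *has an optimal solution with $\|x\|^2\le\bar s$, where $\bar s\ge1$, and let*

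$$B=\log\big(2+\epsilon^{-1}+\bar s+\|A\|+\|b\|+\rho\|L\|^2\big).$$

*Then the algorithm returns $\hat x$ with $\mathcal H(\hat x)\le f^*+\epsilon$. Apart from the single TRS in step* 3, *it uses $O(mn^2+(r+1)n^3B^2)$ exact arithmetic operations and comparisons.*

*Proof.* We first check that $t_{\min}\le f^*\le\mathcal G(1+\hat s)\le t_{\max}$ throughout. Step (c) justifies each update of $t_{\max}$. If $f^*\le t$, then Lemma 5.1 and (14) give an $s_i$ with $G_i\le\mathcal G(1+s_i)\le t+\epsilon/8$. So $t_{\min}$ is raised only when $f^*>t$. Each pass multiplies $t_{\max}-t_{\min}$ by at most $3/4$. Thus there are $O(B)$ passes, and the output is $\epsilon$-optimal.

Forming $A^TA$, $A^Tb$, and $D$ costs $O(mn^2+n^3)$. It remains to show that one pass costs $O((r+1)n^3B)$.

*Step* (a). For fixed $s\ne0$, $P(s,\cdot)$ is $-s$ times the characteristic polynomial of a matrix of order $n+1$. It is found in $O(n^3)$ operations by Hessenberg reduction. Interpolation from $r+3$ values of $s$ gives $P$. The polynomial $\widetilde P(s,\mu)=\det(W(s)+\mu I)$ is obtained in the same way.

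At a given $s\ne0$, all the $\Delta_j(s)$ are computed in $O(n^2)$ operations by the subresultant algorithm [2, Chapter 8]. Their values at $\bar d+1$ points identify $\Delta$, and one more interpolation gives its coefficients. The total is $O((r+1)n^3+\bar dn^2+\bar d^2)=O((r+1)n^3)$.

*Step* (b). The Sturm sequence of the square-free part of $\Delta$ costs $O(\bar d^2)$. The degrees of its quotients sum to at most $\bar d$. Running the recurrence backward therefore evaluates the whole sequence at a point in $O(\bar d)$ operations. There are $O(B)$ levels of bisection, with at most $\bar d$ intervals kept at each. The cost is $O(\bar d^2B)$.

*Step* (c). Fix $s=s_i$ and write $W=W(s)$. When $W+\mu I\succ0$, the Schur complement $\psi(\mu)=P/\widetilde P$ is the minimum of the quadratic form of $M(s,\mu)$ over all vectors $(x,1)$. Hence (13) gives

$$v(s)-s(\mu-\mu(s))\le\psi(\mu)\le v(s)\qquad(\mu>\mu(s)).$$

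We may therefore take $G_i=t+\psi(\mu)/(1+s)$ for any $\mu$ with $0<\mu-\mu(s)\le\epsilon/8$.

To find such a $\mu$, note that

$$\psi'(\mu)=\big\|(W+\mu I)^{-1}(W+\mu(s)I)x(s)\big\|^2-\|x(s)\|^2.$$

Since $W+\mu(s)I\succeq0$, we have $\mu>\mu(s)$ if and only if $W+\mu I\succ0$ and $\psi'(\mu)<0$. The first condition holds exactly when all $n+1$ Taylor coefficients of $\widetilde P(s,\cdot)$ at $\mu$ are positive. So the test takes $O(n^2)$ operations.

Finally, $|\mu(s)|\le\|W\|+\|A^Tb\|/\sqrt s$, and $s\ge\min\{1,\frac12(\epsilon/(8\Gamma))^2\}$. Bisection on $\mu$ thus needs $O(B)$ tests. There are at most $\bar d$ points $s_i$, so step (c) costs $O(\bar dn^2B)=O((r+1)n^3B)$. □

*Remark.* For bounded $r$, this matches the $O(n^3)$ cost of the case $L=I$ up to logarithmic factors. Theorem 5.2 is a statement about exact arithmetic. We make no claim about the behavior of the algorithm in floating point.
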